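# Churning Policies are Reward Robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Husain, Ciosek and Tomioka showed that a Q-learning loss has the same optimal value as a regularized, reward robust Reinforcement Learning (RL) problem. The robust policy is stochastic while Q-learning acts greedily, so this leaves open whether the policy is learned at all. We show that it can be absent from the learned Q-function, which may be constant, and that it appears in the training dynamics. Under stochastic gradient descent the greedy actions keep switching, and their frequencies form a policy that is robust to every reward the model can represent. Every stationary point of the loss carries such a policy, whether or not it is a global minimum. For linear models and increasing losses, $T$ steps bring these frequencies within $O(\log T/\sqrt T)$ of the best robust value. The bound is dimension-free, and it is tight up to the logarithm among mixtures of $T$ deterministic policies. An agent that acts greedily while being trained is robust as well, although freezing its parameters can reduce its return from nearly one to nearly zero.

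## 1 Introduction

Regularized RL maximizes expected reward minus a convex penalty on the state-action visitation distribution. Husain et al. (2021) interpret the penalty as an adversary who pays to alter the reward. They prove that the regularized and adversarial problems have the same value, and they relate the two optimizers. They then give a third expression for this value, as the minimum of a loss on the Bellman error of a Q-function. The squared loss, for instance, corresponds to the 2-Tsallis entropy.

This last result concerns values only, and the objects on its two sides are quite different. A robust policy hedges by randomizing. The Q-learning loss uses a hard maximum and contains no policy variable, and a Q-function is normally turned into a deterministic greedy policy. We therefore ask: *does minimizing this loss produce the robust policy, and if so, where is it?*

The minimizer is of little help, since it can assign the same value to every state-action pair. The resulting ties, however, are kinks of the loss. Gradient descent crosses them repeatedly, so the greedy action keeps changing. Schaul et al. (2022) named such switching *policy churn*. Our main observation is that the parameters can stay in place only if the gradients of the successive greedy policies cancel, and that this cancellation is a certificate of reward robustness for their statewise average. The contributions are as follows.

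1. At every stationary point of the loss, for any smooth model, a mixture of greedy policies has robust value equal to the loss (Theorem 1).
2. For linear models and increasing losses, stochastic gradient descent (SGD) with a halving step size finds the most robust policy through its churn, at rate $O(\log T/\sqrt T)$ (Theorem 2).
3. With a constant step size, the greedy agent is itself robust while it is being trained. This covers smooth networks with increasing losses, and the nonconvex tabular squared loss of Husain et al. (Theorem 3).
4. The churn cannot be replaced by the final Q-function or by a randomly chosen snapshot, and the exponent in Theorem 2 cannot be improved (Theorem 4).

## 2 Preliminaries

**Reinforcement Learning.** The set $\mathcal X$ of state-action pairs is finite, and the available actions may depend on the state. We fix a transition kernel $P$, a reward $r$, an initial distribution $\mu_0$ and a discount $\gamma\in[0,1)$. For a policy $\pi$ and $Q\in\mathbb R^{\mathcal X}$, write
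$$Q(s,\pi)=\sum_a\pi(a\mid s)Q(s,a),\qquad P^\pi Q(x)=\sum_{s'}P(s'\mid x)Q(s',\pi),\qquad \mathcal T^\pi Q=r+\gamma P^\pi Q .$$
A policy, possibly stochastic, is *greedy* for $Q$ if it plays only maximizers of $Q(s,\cdot)$. We set $\mathcal TQ=\mathcal T^\pi Q$ for any greedy $\pi$.

Let $\mathcal K$ be the set of probability measures $\mu$ on $\mathcal X$ with
$$\sum_a\mu(s,a)=(1-\gamma)\mu_0(s)+\gamma\sum_xP(s\mid x)\mu(x)\quad\text{for all }s .$$
It is convex and contains the visitation distribution of every policy, stationary or not. We denote that of $\pi$ by $\mu_\pi$ and call $\langle r,\mu_\pi\rangle$ its return. For any reward $r'$, the action-value function $Q^\pi_{r'}$ is the solution of $Q=r'+\gamma P^\pi Q$.

**Losses and Legendre-Fenchel Duality.** Fix a buffer distribution $\nu$ on $\mathcal X$ and a convex differentiable loss $\ell:\mathbb R\to\mathbb R$ with $\ell(0)=0$. The adversary pays $\Pi(r')=\mathbb E_\nu\,\ell(r-r')$ to replace $r$ by $r'$. The corresponding regularized objective is
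$$R(\mu)=\inf_{r'}\big(\langle r',\mu\rangle+\Pi(r')\big)=\langle r,\mu\rangle-\mathbb E_\nu\,\ell^\star(\mu/\nu),\tag{1}$$
with $R(\mu)=-\infty$ unless $\mu\ll\nu$. Let $R^*=\sup_{\mathcal K}R$. Define
$$J_\pi(Q)=\mathbb E_\nu\,\ell(\mathcal T^\pi Q-Q)+(1-\gamma)\,\mathbb E_{\mu_0}Q(s,\pi).$$
Taking $\pi$ greedy gives the Q-learning loss
$$J(Q)=\mathbb E_\nu\,\ell(\mathcal TQ-Q)+(1-\gamma)\,\mathbb E_{\mu_0}\max_aQ(s,a).$$
Theorem 4 of Husain et al. (2021) states that $\inf_QJ(Q)=R^*$ when $\ell$ is nondecreasing. We have restored a factor $1-\gamma$ that their statement omits.

The *squared loss* is $u^2/(2\epsilon)$, and the *clipped squared loss* is $\max(u,0)^2/(2\epsilon)$. Only the second is nondecreasing, but on $\mathcal K$ both give $R(\mu)=\langle r,\mu\rangle-\frac\epsilon2\sum_x\mu(x)^2/\nu(x)$.

**Function Approximation.** The model is $Q_\theta$, where $\theta$ ranges over a compact convex set $\Theta\subset\mathbb R^d$ of diameter at most $D$. We write $|\cdot|$ for the Euclidean norm and make two standing assumptions.

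- Each map $\theta\mapsto Q_\theta(x)$ is $C^1$ on $\mathbb R^d$. On $\Theta$, its gradient has norm at most $F$ and is $H$-Lipschitz.
- On an interval containing all values of the residuals $\delta_\theta=\mathcal TQ_\theta-Q_\theta$ for $\theta\in\Theta$, the derivative $\ell'$ is $\beta$-Lipschitz and $|\ell'|\le M$, where $M\ge1$.

We abbreviate $J(\theta)=J(Q_\theta)$ and $J_\pi(\theta)=J_\pi(Q_\theta)$, and set
$$G=2MF,\qquad\Lambda=8\beta F^2+3MH,\qquad J^*=\min_\Theta J .$$
The loss $J$ is $G$-Lipschitz on $\Theta$. The *tangent class* at $\theta$ is
$$\mathcal Q_\theta=\{Q_{\theta,\theta'}:\theta'\in\Theta\},\qquad Q_{\theta,\theta'}=Q_\theta+\langle\nabla Q_\theta,\theta'-\theta\rangle .$$

**Definition 1.** The *robust value* of a policy $\pi$ at $\theta$ is
$$\operatorname{Rob}_\theta(\pi)=\inf\big\{\langle r',\mu_\pi\rangle+\Pi(r')\;:\;Q^\pi_{r'}\in\mathcal Q_\theta\big\}.$$

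This is (1) with the adversary confined to rewards whose action-value function the model can represent. A bound $\operatorname{Rob}_\theta(\pi)\ge v$ says that $\pi$ earns at least $v-\Pi(r')$ under each such $r'$. If $Q_\theta$ is affine in $\theta$, then $\mathcal Q_\theta$ is the model itself and we drop the subscript.

**Gradient Descent.** At step $t$, let $\pi_t$ be any deterministic greedy policy of $Q_{\theta_t}$, and let $g_t=\nabla J_{\pi_t}(\theta_t)$. This is the gradient obtained by differentiating $J$ through the maximum. The update is
$$\theta_{t+1}=\operatorname{proj}_\Theta(\theta_t-\eta\hat g_t),$$
where $|\hat g_t|\le G$ and $\hat g_t$ has conditional mean $g_t$. With deterministic transitions, one draw from $\nu$ and one from $\mu_0$ give such an estimate. Corollary 2 treats sampled stochastic transitions.

**Definition 2.** For a window of $m$ steps starting at $t$, with step size $\eta$, the *churn policy* and the *speed* are
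$$\bar\pi_t(\cdot\mid s)=\frac1m\sum_{i=t}^{t+m-1}\pi_i(\cdot\mid s),\qquad v_t=\frac{|\theta_{t+m}-\theta_t|}{\eta m}.$$

To execute $\bar\pi_t$, one draws an iterate of the window afresh at every decision and acts greedily.

## 3 Related Work

The link between regularization and reward robustness has been developed by Derman et al. (2021), Eysenbach and Levine (2022) and Brekelmans et al. (2022). The last of these emphasize that the worst-case reward leaves the agent indifferent between actions, which is the source of the ties studied here. Algorithms for regularized and pessimistic objectives usually maintain an explicit or softmax policy (Nachum et al., 2019; Bas-Serrano et al., 2021; Xie et al., 2021; Neu and Okolo, 2023). The functional $J_\pi$, and its use as a lower bound on the return, come from that literature. Hazan et al. (2019) instead mix the solutions of many MDPs, drawing one per episode. Theorem 4 shows that mixing per episode fails for the greedy policies of Q-learning.

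Gradient descent on the Bellman error is due to Baird (1995). The closest work to ours is that of Lee and Yang (2026), who treat the squared loss with a linear model and no initial-state term. They show that each stationary point comes with a mixture of greedy policies, and they note the difficulty of relating stationary points to good policies. Their convergence results for the hard maximum are asymptotic and use minimum-norm subgradients with a line search. We prove that the mixture is a good policy, and that ordinary gradient steps produce it in finite time. Schaul et al. (2022) measured churn in deep semi-gradient agents and proposed that it aids exploration. We borrow their term, but do not claim to explain their measurements.

That averaged maximizers can recover a distribution is the principle behind primal recovery in subgradient methods (Nedić and Ozdaglar, 2009) and behind herding (Welling, 2009). Bolte et al. (2020) prove an asymptotic cancellation of subgradients in nonconvex problems. Applied to $J$, standard primal recovery would weight the greedy action at each state by the current flow into that state, which requires knowing $P$. Our results need no such weights. Passing through geometrically shrinking scales to obtain small gradients is an idea of Allen-Zhu (2018), extended to nonsmooth functions by Davis and Drusvyatskiy (2018). They add proximal terms, whereas we shrink the step size.

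## 4 Reward Robust Q-learning

We begin with the points at which training can come to rest. No monotonicity is assumed, so $J$ may be nonconvex even for a linear model. A point $\theta$ is *stationary* if some Clarke subgradient $g$ of $J$ at $\theta$ satisfies $\langle g,\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$. Every local minimizer is stationary. A greedy policy $\pi$ of $Q_\theta$ is *balanced* if $g=\nabla J_\pi(\theta)$ satisfies the same inequality.

**Theorem 1.** *A greedy policy $\pi$ of $Q_\theta$ is balanced if and only if*
$$\operatorname{Rob}_\theta(\pi)=J(\theta),$$
*and this value is at least $R^*$. Every stationary point has a balanced policy that is a statewise mixture of at most $d+1$ deterministic greedy policies. If the model is affine and $\ell$ is nondecreasing, then $\max_\pi\operatorname{Rob}(\pi)=J^*$, where the maximum is over all stationary policies.*

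*Proof (Sketch).* For fixed $\pi$, rewards correspond one-to-one to Q-functions, and under this correspondence the adversary minimizes the convex function $J_\pi$. Balance is the first-order condition for that problem. ∎

A poor local minimum therefore does no harm, since a larger loss certifies a larger robust value. The same argument applies to the squared loss without the initial-state term. Each of its stationary points has a balanced policy $\pi$ with
$$\|\mathcal TQ_\theta-Q_\theta\|_{L^2(\nu)}\le(1+\gamma)\min_{Q\in\mathcal Q_\theta}\|Q-Q_r^\pi\|_\infty .$$
Thus Baird's objective has no spurious stationary points when a linear model represents the action-value function of every policy.

Theorem 1 does not say how to find the mixture. The next result shows that it is supplied by any long window of small steps in which the parameters make little net progress.

**Lemma 1.** *For every loss and model, $\operatorname{Rob}_{\theta_t}(\bar\pi_t)\ge J^*-e_t$ for a random variable $e_t$ with*
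$$\mathbb Ee_t\le D\,\mathbb Ev_t+\frac{DG}{\sqrt m}+\frac{\eta G^2}2+\Lambda DG\,\eta m .$$

The last term asks for very small steps, while reaching a region of low speed asks for large ones. Halving the step size meets both demands at a logarithmic cost.

**Theorem 2.** *Let the model be affine and $\ell$ nondecreasing. Choose integers $n\ge1$ and $K\ge0$ with $2^K\ge\Lambda Dn/G$. From any initial point, run stages $k=0,\dots,K$ of $n$ steps each, with step size $\eta_k=2^{-k}D/(G\sqrt n)$. The churn policy $\bar\pi$ of the last stage satisfies*
$$\max_\pi\operatorname{Rob}(\pi)-\mathbb E\operatorname{Rob}(\bar\pi)\le\big(2\sqrt K+7\big)\frac{DG}{\sqrt n}.$$

From now on $K$ is the least admissible value. With $T=(K+1)n$ steps in total, the error is
$$O\!\left(\frac{DG\,\log(2+\Lambda DT/G)}{\sqrt T}\right).$$
The dimension, the discount and the numbers of states and actions enter only through $D$, $G$ and $\Lambda$. The curvature of the loss enters only through the logarithm.

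Executing a churn policy requires stored iterates, which can be avoided by acting during training. Run SGD indefinitely on the fixed buffer with a constant step size. The *live agent* starts its episode at a uniform time $t\in I=\{m,\dots,m+T-1\}$. At decision $h=0,1,\dots$ it plays the greedy action of iterate $t+hm+U_h$, where the $U_h$ are independent and uniform on $\{0,\dots,m-1\}$. These times increase with $h$, so the agent only ever reads the current parameters.

Given the training run, the agent started at $t$ follows the Markov policy $(\bar\pi_t,\bar\pi_{t+m},\dots)$. Its action-value functions under a reward $r'$ are the bounded solution of
$$Q'_t=r'+\gamma P^{\bar\pi_{t+m}}Q'_{t+m},\qquad t\ge0.\tag{2}$$
Let $\mu_{\rm live}\in\mathcal K$ be its visitation distribution, averaged over $t\in I$.

**Theorem 3.** *Suppose that one of the following holds.*

- *(a) The loss is nondecreasing, and the model is arbitrary. Set $\kappa=1$.*
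- *(b) The loss is arbitrary, $Q_\theta=\theta$ is tabular, $\Theta$ is a box and $\hat g_t=g_t$. Set $\kappa=1+\log m$.*

*Let $m\le T$, $\eta m\le D/G$ and $\Lambda\eta m\le1$. There is a random variable $e$ with*
$$\mathbb Ee\le4\sqrt\kappa\,DG\left(\frac1{\sqrt m}+\sqrt{\frac D{G\eta T}}+\sqrt{\Lambda\eta m}\right)$$
*such that $\frac1T\sum_{t\in I}\operatorname{Rob}_{\theta_t}(\bar\pi_t)\ge J^*-e$, and such that*
$$\langle r',\mu_{\rm live}\rangle+\Pi(r')\ge J^*-e$$
*for every reward $r'$ with $Q'_t\in\mathcal Q_{\theta_t}$ for all $t$.*

Taking $m\asymp T^{1/3}$ and $\eta\asymp T^{-2/3}$ gives an error of $O(\sqrt\kappa\,T^{-1/6})$. We now specialize to the objectives considered by Husain et al.

**Tsallis Entropy.** In the tabular case the restriction on the adversary disappears, and the churn recovers the regularized solution itself.

**Corollary 1.** *Let $Q_\theta=\theta$ and $\Theta=[-B,B]^{\mathcal X}$, and let $\nu$ have full support.*

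*(i) Take the squared or clipped squared loss, and $(1-\gamma)B\ge\|r\|_\infty+\epsilon/\min_x\nu(x)$. Let $\mu^*$ maximize $R$. Let $\mu$ be the visitation distribution of the churn policy in Theorem 2, of the churn policy of a uniform window in Theorem 3, or of the live agent. Whenever the corresponding theorem applies, its error bound is also an upper bound on $\frac\epsilon2\,\mathbb E\|\mu-\mu^*\|_1^2$.*

*(ii) Take any nondecreasing loss, and suppose that $J$ has a global minimizer in the interior of $\Theta$. As $n\to\infty$, the churn policy in Theorem 2 converges in probability to the set of maximizers of $\pi\mapsto R(\mu_\pi)$.*

The 2-Tsallis example of Husain et al. is the squared loss with uniform $\nu$ and $\epsilon=2/|\mathcal X|$. It is covered by part (i) through Theorem 3(b).

**Imitation Learning and Entropic Exploration.** With $r=0$ and $\ell(u)=e^u-1$, we have $R(\mu)=-\operatorname{KL}(\mu,\nu)$ on $\mathcal K$. Under the hypotheses of Corollary 1(ii), the churn yields the imitation policy when $\nu$ is the expert distribution, and the maximum entropy policy when $\nu$ is uniform.

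**Soft-Actor-Critic.** Freezing the target $y=\mathcal TQ^-$, as a target network does, gives an instance with discount $0$ and reward $y$. Let $\mu_0$ have full support, and let $\nu$ draw a state from $\mu_0$ and a uniform action. For $\ell(u)=\epsilon(e^{u/\epsilon}-1)$, the objective $R$ is maximized by $\pi(a\mid s)\propto e^{y(s,a)/\epsilon}$. The loss $J$ is strictly convex and attains $R^*$ at
$$Q(s,a)=\epsilon\log\mathbb E_{a'\sim\text{uniform}}\,e^{y(s,a')/\epsilon}.$$
Exact minimization between target updates is therefore soft value iteration. Each minimizer is flat in the action, and by Corollary 1(ii) the softmax policy appears in the churn around it.

**Partial Coverage.** Taking $r'=r$ turns robustness into a guarantee on the true return.

**Corollary 2.** *Let the model be affine with $\|Q_\theta\|_\infty\le B$ on $\Theta$, and suppose that every $Q^\pi_r$ is within $\alpha$ of the model in the supremum norm. Let $\ell'(u)=\min\{\max(u/\epsilon,0),C\}$ with $C\ge1$. Run the schedule of Theorem 2 with $M=C$ and $\beta=1/\epsilon$, replacing $P(\cdot\mid x)$ in each gradient by the empirical distribution of $N$ independent next states. For every $\mu\in\mathcal K$ with $\mu\le C\nu$,*
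$$\langle r,\mu\rangle-\mathbb E\langle r,\mu_{\bar\pi}\rangle\le\big(4\sqrt K+14\big)\frac{CDF}{\sqrt n}+2C\alpha+\frac{\epsilon C}2+\frac{B^2}{2\epsilon N}.$$
*The last term is absent when transitions are deterministic.*

With deterministic transitions and $\epsilon=DF/\sqrt n$, a single pass over $T$ samples thus competes with every covered policy up to $O(CDF\log T/\sqrt T)+2C\alpha$. The method has no actor, and it accesses the action set only by maximization.

## 5 Examples

In place of experiments we give instances that can be solved exactly. They show what is lost when the churn is discarded.

**Theorem 4.**

*(i) Take any MDP with $r\ge0$, and any $\mu^\circ\in\mathcal K$ with full support. There are $\nu$ and $\epsilon$ such that, for both the squared and the clipped squared loss, $\mu^\circ$ maximizes $R$ and the only minimizer of $J$ over $\mathbb R^{\mathcal X}$ is the constant $-1/(1-\gamma)$.*

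*(ii) For every $p\in(0,1)$ there is a two-state instance of Corollary 1(i), with rewards in $\{0,1\}$, on which the following holds from any initial point as the error bound tends to zero. The expected returns of the churn policy and of the live agent tend to a limit of at least $1-p$. The expected return of the greedy policy of a uniformly chosen iterate of the window tends to a limit of at most $p$.*

*(iii) Suppose that $\ell'(u_1)=1$ and that $\ell'$ is $\beta$-Lipschitz on $[u_1-2,u_1+2]$. For every $m$ there is a linear instance with $D=2$, $F=1$ and $M=1+2\beta$ on which every mixture $\pi$ of $m$ deterministic policies has*
$$\operatorname{Rob}(\pi)\le R^*-\frac1{\sqrt{2m}}+\frac\beta m .$$

By (i), the same Q-function arises for every fully supported robust solution, so no rule applied to the minimizer alone can recover the policy. By (ii), the iterate must be redrawn within the episode. By (iii), for a fixed loss, no choice or weighting of $T$ deterministic policies improves on Theorem 2 by more than its logarithm in the worst case.

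## 6 Conclusion

The duality between Q-learning and reward robustness extends from values to policies, provided that the policy is read from the switching of the greedy action. Our results concern a fixed buffer and gradients taken through the Bellman target, and under function approximation the adversary is limited to representable rewards. For a loss that is not monotone, combined with function approximation, Theorem 1 and Lemma 1 apply but we give no rate. We also do not claim that the exponent in Theorem 3 is optimal.

## 7 Proofs of Main Results

We first record two standard facts.

**Lemma 2.**

*(i) $J(Q)\ge R(\mu)$ for all $Q$ and all $\mu\in\mathcal K$. If equality holds, then $r'=r-(\mathcal TQ-Q)$ attains the infimum in (1).*

*(ii) $J_\pi(Q^\pi_{r'})=\langle r',\mu_\pi\rangle+\Pi(r')$. Consequently $\operatorname{Rob}_\theta(\pi)=\min_{Q\in\mathcal Q_\theta}J_\pi(Q)$ and $R(\mu_\pi)=\inf_{Q\in\mathbb R^{\mathcal X}}J_\pi(Q)$.*

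*Proof.* (i) Let $V(s)=\max_aQ(s,a)$, so that $r'=Q-\gamma PV\le V-\gamma PV$. The constraint defining $\mathcal K$ gives $\langle r',\mu\rangle\le(1-\gamma)\mathbb E_{\mu_0}V$. Hence $R(\mu)\le\langle r',\mu\rangle+\Pi(r')\le J(Q)$.

(ii) For $Q=Q^\pi_{r'}$ we have $\mathcal T^\pi Q-Q=r-r'$ and $(1-\gamma)\mathbb E_{\mu_0}Q(s,\pi)=\langle r',\mu_\pi\rangle$. The map $r'\mapsto Q^\pi_{r'}$ is a bijection of $\mathbb R^{\mathcal X}$. ∎

We also use that $J_\pi\le J$ for every $\pi$ when $\ell$ is nondecreasing, and that for every $z\in\Theta$
$$|\theta_{i+1}-z|^2\le|\theta_i-z|^2-2\eta\langle\hat g_i,\theta_i-z\rangle+\eta^2G^2 .\tag{3}$$

### 7.1 Proof of Theorem 1

Let $\pi$ be greedy for $Q_\theta$. The function $\theta'\mapsto J_\pi(Q_{\theta,\theta'})$ is convex and differentiable. At $\theta'=\theta$ it has value $J(\theta)$ and gradient $\nabla J_\pi(\theta)$. Its minimum over $\Theta$ therefore equals $J(\theta)$ exactly when $\pi$ is balanced. By Lemma 2, this minimum is $\operatorname{Rob}_\theta(\pi)$, and $J(\theta)\ge R^*$.

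An action that is greedy at a point sufficiently near $\theta$ is also greedy at $\theta$. Near $\theta$, then, $J$ is a continuous selection of the $C^1$ functions $J_\pi$, with $\pi$ deterministic and greedy at $\theta$. The Clarke subdifferential of such a selection is contained in the convex hull of the gradients of its pieces (Scholtes, 2012, Proposition 4.3.1). By Carathéodory's theorem, the subgradient witnessing stationarity is a convex combination of at most $d+1$ of these gradients.

All greedy policies have the same residual $\delta_\theta$, so $\pi\mapsto\nabla J_\pi(\theta)$ is affine on them. The same convex combination of the policies is therefore balanced.

Finally, let the model be affine and $\ell$ nondecreasing. Then $\operatorname{Rob}(\pi)=\min_\Theta J_\pi\le J^*$ for every $\pi$. A balanced policy at a minimizer of $J$ attains equality. ∎

### 7.2 Proof of Lemma 1

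Replace $\ell$ by its tangent line at $\delta_\theta$, and define
$$L_\theta(\pi,Q)=\mathbb E_\nu\big[\ell(\delta_\theta)+\ell'(\delta_\theta)(\mathcal T^\pi Q-Q-\delta_\theta)\big]+(1-\gamma)\mathbb E_{\mu_0}Q(s,\pi).$$
By convexity, $L_\theta(\pi,Q)\le J_\pi(Q)$. The function $L_\theta$ is affine in each argument and $2M$-Lipschitz in $Q$ for the supremum norm. For every $\theta'\in\Theta$,
$$L_{\theta_i}(\pi_i,Q_{\theta_i,\theta'})=J(\theta_i)+\langle g_i,\theta'-\theta_i\rangle .\tag{4}$$

Let $i$ lie in the window, and put $\rho=|\theta_i-\theta_t|\le\min(D,\eta mG)$. We move the base point on the left of (4) from $\theta_i$ to $\theta_t$ in two steps.

First, $\|\delta_{\theta_i}-\delta_{\theta_t}\|_\infty\le2F\rho$. At each $x$, the tangent lines of $\ell$ at these two residuals meet between them, and their slopes differ by at most $2\beta F\rho$. In (4) they are evaluated within $2FD$ of $\delta_{\theta_i}(x)$, and hence within $4FD$ of the meeting point. So replacing $L_{\theta_i}$ by $L_{\theta_t}$ costs at most $8\beta F^2D\rho$.

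Second,
$$Q_{\theta_i,\theta'}-Q_{\theta_t,\theta'}=(Q_{\theta_i}-Q_{\theta_t,\theta_i})+\langle\nabla Q_{\theta_i}-\nabla Q_{\theta_t},\theta'-\theta_i\rangle$$
has supremum norm at most $H\rho^2/2+H\rho D\le\frac32HD\rho$. So changing the second argument costs at most $3MHD\rho$.

We now average over the window. Since $L_{\theta_t}$ is affine in the policy,
$$L_{\theta_t}(\bar\pi_t,Q_{\theta_t,\theta'})\ge J^*-\frac1m\sum_i\langle g_i,\theta_i-\theta'\rangle-\Lambda DG\,\eta m .$$
Summing (3) with $z=\theta'$ gives
$$\frac1m\sum_i\langle\hat g_i,\theta_i-\theta'\rangle\le\frac{|\theta_t-\theta'|^2-|\theta_{t+m}-\theta'|^2}{2\eta m}+\frac{\eta G^2}2\le Dv_t+\frac{\eta G^2}2 .$$
Let $\xi_i=g_i-\hat g_i$. For all $\theta'\in\Theta$, the remaining sum $\frac1m\sum_i\langle\xi_i,\theta_i-\theta'\rangle$ is at most
$$\zeta_t=\frac1m\sum_i\langle\xi_i,\theta_i-\theta_t\rangle+D\,\Big|\frac1m\sum_i\xi_i\Big| .$$
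The $\xi_i$ are martingale differences with $\mathbb E|\xi_i|^2\le G^2$, so $\mathbb E\zeta_t\le DG/\sqrt m$. With $e_t=Dv_t+\zeta_t+\eta G^2/2+\Lambda DG\eta m$, we have shown that
$$L_{\theta_t}(\bar\pi_t,Q)\ge J^*-e_t\quad\text{for all }Q\in\mathcal Q_{\theta_t}.\tag{5}$$
The claim follows from $L_\theta(\pi,\cdot)\le J_\pi$ and Lemma 2(ii). ∎

### 7.3 Proof of Theorem 2

Here $J=\max_\pi J_\pi$ is convex, and $g_i$ is a subgradient at $\theta_i$. Let $f$ equal $J$ on $\Theta$ and $+\infty$ elsewhere. For $z\in\Theta$, let $S(z)$ be the least norm of an element of $\partial f(z)$.

We use the following facts about the gradient flow of $f$ (Brezis, 1973, Theorems 3.1 and 3.2). From each point of $\Theta$ there is a unique Lipschitz curve $y$ in $\Theta$ with $-\dot y\in\partial f(y)$ almost everywhere. The function $u\mapsto S(y(u))$ is nonincreasing. Almost everywhere, $|\dot y|=S(y)$ and $\frac d{du}J(y)=-|\dot y|^2$. By convexity, for $z\in\Theta$ and $u<u'$,
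$$|y(u')-z|^2\le|y(u)-z|^2+2\int_u^{u'}\big(J(z)-J(y(w))\big)\,dw .\tag{6}$$

*The flow reaches points of small slope.* Integration by parts and (6) give
$$\begin{aligned}\frac{\tau^2}2S(y(\tau))^2&\le\int_0^\tau u\,|\dot y(u)|^2du=\int_0^\tau\big(J(y(u))-J(y(\tau))\big)du\\&\le\tau\big(J(z)-J(y(\tau))\big)+\tfrac12|y(0)-z|^2-\tfrac12|y(\tau)-z|^2 .\end{aligned}$$
The first term on the last line is at most $\tau S(z)|z-y(\tau)|\le\frac{\tau^2}2S(z)^2+\frac12|z-y(\tau)|^2$. This yields the classical estimate (Ambrosio et al., 2008, Chapter 4)
$$S(y(\tau))^2\le S(z)^2+|y(0)-z|^2/\tau^2 .\tag{7}$$

*SGD follows the flow.* Within a stage of step size $\eta$, index the iterates by $i=0,\dots,n$. Let $y_i=y(i\eta)$, for a flow whose starting point is determined when the stage begins. By (3), conditionally on the past,
$$\mathbb E|\theta_{i+1}-y_{i+1}|^2\le|\theta_i-y_{i+1}|^2-2\eta\big(J(\theta_i)-J(y_{i+1})\big)+\eta^2G^2 .$$
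Since $J$ decreases along the flow, (6) with $z=\theta_i$ gives
$$|\theta_i-y_{i+1}|^2\le|\theta_i-y_i|^2+2\eta\big(J(\theta_i)-J(y_{i+1})\big).$$
The loss terms cancel when these are added. Put $\sigma=G/\sqrt n$ and $\tau_k=n\eta_k$. If stage $k$ runs from $x_k$ to $x_{k+1}$, then
$$\mathbb E|x_{k+1}-y(\tau_k)|^2\le\mathbb E|x_k-y(0)|^2+\tau_k^2\sigma^2 .\tag{8}$$

*The last stage has low speed.* Let $z_0$ minimize $f$, and let $z_{k+1}$ be the position at time $\tau_k$ of the flow started at $x_k$. Then
$$\mathbb E|x_k-z_k|^2\le4\tau_k^2\sigma^2\qquad(0\le k\le K).$$
For $k=0$ this holds because $\tau_0\sigma=D$. For $k\ge1$ it follows from (8) and $\tau_{k-1}=2\tau_k$. Since $S(z_0)=0$, induction with (7) gives $\mathbb ES(z_K)^2\le4K\sigma^2$.

Now compare the last stage with the flow started at $z_K$. That flow moves by at most $\tau_KS(z_K)$. By (8), its endpoint is within $\sqrt5\,\tau_K\sigma$ of $x_{K+1}$ in root mean square. The triangle inequality gives
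$$\mathbb E|x_{K+1}-x_K|/\tau_K\le\big(2+2\sqrt K+\sqrt5\big)\sigma .$$

Apply Lemma 1 to this stage, with $m=n$. Its other three terms are at most $D\sigma$, $D\sigma/2$ and $2^{-K}\Lambda D^2\sqrt n\le D\sigma$. The total is at most $(2\sqrt K+7)D\sigma$, and $J^*=\max_\pi\operatorname{Rob}(\pi)$ by Theorem 1. ∎

### 7.4 Proof of Theorem 3

Write $J_i=J(\theta_i)$ and $\rho=\eta mG$. We first show that in both cases
$$\mathbb E|\theta_{t+m}-\theta_t|^2\le\kappa\Big(2\eta\sum_{i=0}^{m-1}\mathbb E\big[J_t-J_{t+i}+2\Lambda\rho^2\big]+2m\eta^2G^2\Big).\tag{9}$$

*Case (a).* For $j$ in the window, monotonicity of $\ell$ and (4) give
$$J_t\ge J_{\pi_j}(\theta_t)\ge L_{\theta_j}(\pi_j,Q_{\theta_t})\ge J_j+\langle g_j,\theta_t-\theta_j\rangle-MH\rho^2 .$$
Summing (3) with $z=\theta_t$ and taking expectations proves (9).

*Case (b).* Write $q_i=\theta_{t+i}$. We freeze the weights at the start of the window, setting
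$$\lambda=\nu\,\ell'(\delta_{\theta_t}),\qquad b(s)=(1-\gamma)\mu_0(s)+\gamma\sum_xP(s\mid x)\lambda(x).$$
Split the states into $\mathcal S_+=\{b\ge0\}$ and $\mathcal S_-=\{b<0\}$, and define
$$f_\pm(q)=\sum_{s\in\mathcal S_\pm}\Big(b(s)\max_aq(s,a)-\sum_a\lambda(s,a)q(s,a)\Big).$$
The function $f_+$ is convex and $f_-$ is concave. They depend on disjoint blocks $q^+,q^-$ of coordinates, and projection onto the box acts on each block separately.

The vector $\tilde g_i(s,a)=b(s)\pi_{t+i}(a\mid s)-\lambda(s,a)$ is a subgradient of $f_+$ on the first block and a supergradient of $f_-$ on the second, both at $q_i$. Residuals change by at most $2\rho$ within the window, so
$$|g_{t+i}-\tilde g_i|\le4\beta\rho,\qquad (f_++f_-)(q_0)-(f_++f_-)(q_i)\le J_t-J_{t+i}+2\beta\rho^2 .\tag{10}$$
Let $A_\pm=\sum_{i=0}^{m-1}\big(f_\pm(q_0)-f_\pm(q_i)+4\beta\rho^2\big)$. On the convex block, (3) gives
$$|q_m^+-q_0^+|^2\le2\eta A_++m\eta^2G^2 .$$
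On the concave block, put $z_j=q^-_{j+1}-q^-_j$. The projection gives $\langle g^-_{t+j},z_j\rangle\le-|z_j|^2/\eta$, and hence
$$f_-(q_j)-f_-(q_{j+1})\ge|z_j|^2/\eta-4\beta\rho|z_j| .$$
Sum this over $j<i$, using $\sum_j|z_j|\le\rho$, and then over $i<m$. We obtain $\eta A_-\ge\sum_{j<m}(m-1-j)|z_j|^2\ge0$. By Cauchy-Schwarz,
$$|q^-_m-q^-_0|^2\le\Big(\sum_{j<m}\frac1{m-j}\Big)\sum_{j<m}(m-j)|z_j|^2\le\kappa\big(2\eta A_-+m\eta^2G^2\big).$$
The bound for the convex block is nonnegative, so it remains valid after multiplication by $\kappa$. Adding the two bounds and using (10) proves (9), because $10\beta\le2\Lambda$.

*The churn policies.* We have $\sum_{t\in I}(J_t-J_{t+i})\le iGD$ by telescoping. Dividing (9) by $(\eta m)^2$ and averaging gives
$$\frac1T\sum_{t\in I}\mathbb Ev_t^2\le\kappa G^2\Big(\frac2m+\frac D{G\eta T}+4\Lambda\eta m\Big).$$
Define
$$e=\frac1T\sum_{t\in I}e_t+\frac{2DGm}T+\frac12\Lambda DG\,\eta m .$$
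The hypotheses give $\eta G^2\le DG/m$, $\;m/T\le\sqrt{D/(G\eta T)}$ and $\Lambda\eta m\le\sqrt{\Lambda\eta m}$. By Lemma 1 and Jensen's inequality, $\mathbb Ee$ is at most $\sqrt\kappa\,DG$ times the sum of the three terms in the theorem, taken with coefficients $\sqrt2+\frac32$, $3$ and $\frac72$. Each coefficient is below $4$. Lemma 1 also gives the claim about the churn policies.

*The live agent.* Fix the training run, and a reward $r'$ with $Q'_t\in\mathcal Q_{\theta_t}$ for all $t$. Let $w_t=\ell'(\delta_{\theta_t})$. By (2), for $t\ge m$,
$$\mathcal T^{\bar\pi_t}Q'_t-Q'_t=(r-r')+(Q'_{t-m}-Q'_t).$$
Insert $Q=Q'_t$ in (5), and bound the tangent line at the point $r-r'$ by $\ell(r-r')$. This gives
$$J^*-e_t\le\Pi(r')+(1-\gamma)\mathbb E_{\mu_0}Q'_t(s,\bar\pi_t)+\mathbb E_\nu\big[w_t(Q'_{t-m}-Q'_t)\big].$$
The middle term averages over $t\in I$ to $\langle r',\mu_{\rm live}\rangle$. For the last term, put $\Delta_t=Q'_t-Q_{\theta_0}$, so that $\|\Delta_t\|_\infty\le2FD$. Summation by parts gives
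$$\sum_{t\in I}w_t(\Delta_{t-m}-\Delta_t)=\sum_{t=0}^{T-1}(w_{t+m}-w_t)\Delta_t+\sum_{t=0}^{m-1}\big(w_t\Delta_t-w_{T+t}\Delta_{T+t}\big).$$
We have $\|w_{t+m}-w_t\|_\infty\le2\beta F\rho$ and $\|w_t\|_\infty\le M$. After division by $T$, the right side is therefore at most
$$4\beta F^2D\rho+\frac{4MFDm}T\le\frac12\Lambda DG\,\eta m+\frac{2DGm}T .$$
Hence $\langle r',\mu_{\rm live}\rangle+\Pi(r')\ge J^*-e$. ∎

### 7.5 Proof of Corollary 1

(i) For either loss, the infimum in (1) is attained at $r'=r-\epsilon\mu/\nu$. This reward has $\|r'\|_\infty\le(1-\gamma)B$, so its action-value functions under any policy, stationary or not, lie in $\Theta$. Since $J^*\ge R^*$, Theorems 2 and 3 bound $\mathbb E[R^*-R(\mu)]$. Optimality of $\mu^*$ for the quadratic $R$, followed by Cauchy-Schwarz, gives
$$R^*-R(\mu)\ge\frac\epsilon2\sum_x\frac{(\mu(x)-\mu^*(x))^2}{\nu(x)}\ge\frac\epsilon2\|\mu-\mu^*\|_1^2 .$$

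(ii) The function $\operatorname{Rob}$ is continuous on the compact set of policies and has maximum $J^*$. By Theorem 2, $\bar\pi$ converges in probability to the set of its maximizers. Let $\pi$ be one of them, and let $Q^*$ be the interior minimizer of $J$. Then
$$J^*=\min_\Theta J_\pi\le J_\pi(Q^*)\le J(Q^*)=J^* .$$
So $Q^*$ is an interior minimizer of the convex function $J_\pi$, and hence a global one. Lemma 2 gives $R(\mu_\pi)=J^*\ge R^*$. ∎

### 7.6 Proof of Corollary 2

Add to the MDP a state for each tuple $(x,s_1,\dots,s_N)$. Give it a single action, with reward $r(x)$, modelled value $Q_\theta(x)$, and a transition to a uniformly chosen $s_j$. Take as buffer the law of the sampled tuple, and call the resulting losses $J^N_\pi$ and $J^N$. The sampled gradients are unbiased for this instance, so Theorem 2 applies with $G=2CF$:
$$\mathbb E\min_\Theta J^N_{\bar\pi}\ge\min_\Theta J^N-\big(4\sqrt K+14\big)\frac{CDF}{\sqrt n}.$$
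The sampled residual has the true residual as its mean, and has variance at most $B^2/N$. Since $\ell$ is convex and $\ell'$ is $1/\epsilon$-Lipschitz,
$$J_\pi\le J^N_\pi\le J_\pi+\frac{B^2}{2\epsilon N}\quad\text{on }\Theta,$$
and $J_\pi=J_\pi^N$ for deterministic transitions. Taking $\pi$ greedy and using Lemma 2(i),
$$\min_\Theta J^N\ge J^*\ge R(\mu)=\langle r,\mu\rangle-\frac\epsilon2\,\mathbb E_\nu(\mu/\nu)^2\ge\langle r,\mu\rangle-\frac{\epsilon C}2 .$$
Finally, $J_{\bar\pi}$ is $2C$-Lipschitz in the supremum norm, and $J_{\bar\pi}(Q_r^{\bar\pi})=\langle r,\mu_{\bar\pi}\rangle$. Hence $\min_\Theta J_{\bar\pi}\le\langle r,\mu_{\bar\pi}\rangle+2C\alpha$. Combining these inequalities proves the claim. ∎

### 7.7 Proof of Theorem 4

(i) Set $\nu=\epsilon\mu^\circ/(r+1)$, with $\epsilon$ chosen so that $\nu$ has mass one. The constant $Q=-1/(1-\gamma)$ has residual $r+1>0$. For either loss,
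$$J(Q)=\tfrac12\langle r+1,\mu^\circ\rangle-1=\langle r,\mu^\circ\rangle-\tfrac12\langle r+1,\mu^\circ\rangle=R(\mu^\circ).$$
By Lemma 2(i), both $Q$ and $\mu^\circ$ are optimal. The equality case of that lemma forces every minimizer to satisfy $\ell'(\mathcal TQ-Q)=\mu^\circ/\nu$, that is, $\mathcal TQ-Q=r+1$. This is the Bellman optimality equation for the constant reward $-1$, which has a unique solution.

(ii) The initial state has reward $0$ and two actions. The action *wait* stays there, and *go* leads to an absorbing state with one action and reward $1$. Let $\gamma=1-p^2$, and apply (i) to the policy that plays *go* with probability $p$. Its return is
$$1-\frac{1-\gamma}{1-\gamma+\gamma p}\ge1-\frac{1-\gamma}p=1-p .$$
By Corollary 1(i), the visitation distributions of the churn policy and of the live agent converge in mean square to $\mu^\circ$. This proves the first claim.

It also shows that the fraction of iterates in the window whose greedy action is *go* converges to $p$ in probability. Those iterates have return $\gamma$, and all the others have return $0$. The expected return of a uniformly chosen iterate therefore tends to $\gamma p$.

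(iii) Take one state with $2m$ actions, uniform $\nu$, constant reward $u_1$, and $Q_\theta=\theta$ on the unit ball of $\mathbb R^{2m}$. Then $R^*\ge R(\nu)=u_1-\ell^\star(1)=\ell(u_1)$.

The policy $\pi$ is supported on some set of $m$ actions. Let $\theta$ equal $-1/\sqrt{2m}$ on that set and $1/\sqrt{2m}$ elsewhere. Then $\mathbb E_\nu\theta=0$ and $Q_\theta(s,\pi)=-1/\sqrt{2m}$, and every entry of $\mathcal T^\pi Q_\theta-Q_\theta$ is within $2/\sqrt{2m}$ of $u_1$. Expanding $\ell$ about $u_1$ gives
$$\operatorname{Rob}(\pi)\le J_\pi(\theta)\le\ell(u_1)-\frac\gamma{\sqrt{2m}}+\frac\beta m-\frac{1-\gamma}{\sqrt{2m}}\le R^*-\frac1{\sqrt{2m}}+\frac\beta m .\qquad∎$$
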